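# Factor-Two Convex Relaxations for Probabilistic Set Covering with Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study probabilistic set covering when only marginal and pairwise coverage probabilities are available. Ahmed and Papageorgiou gave a conservative mixed-integer model for this problem and convexified each term of its covering constraint, leaving the hull of the whole constraint open. We show that term-by-term convexification can overestimate coverage by a factor of $n/2$ with $n$ columns. In contrast, one convex quadratic constraint per row describes the convex hull of the model's monotone closure within a factor of 2, for any number of rows and any matroid side constraint. A second relaxation attains the same factor for the exact worst-case coverage when the pairwise probabilities of the selected columns are upper bounds. That worst case is within a factor of $9/4$ of the monotone closure, and within a sharp factor of $25/16$ of a second-moment bound. Unless P = NP, no tractable relaxation improves on 2 for partition matroids, none attains 1.91 without side constraints, and none attains any constant if the monotone closure is not taken.

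**Keywords:** ambiguous chance constraint, convex hull, integer programming, set covering, union probability.

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of columns and $M=\{1,\dots,m\}$ a set of rows. A Bernoulli variable $\tilde a_{rj}$ records whether column $j$ covers row $r$. The probabilistic set covering problem is

$$\min\Big\{c^Tx:\ \mathbb P\Big[\sum_{j\in N}\tilde a_{rj}x_j\ge1\Big]\ge1-\epsilon_r\ \ \forall\, r\in M,\quad x\in S\subseteq\{0,1\}^n\Big\}. \tag{1}$$

One may also maximize a weighted sum of the coverage probabilities over $S$. For example, the columns may be sensors and the rows targets, with $S$ limiting the number of sensors in each zone. Field data then give detection rates for single sensors and for pairs, but seldom the joint distribution.

Fix one row and drop its index. Put $A_j=\{\tilde a_j=1\}$, and let $\mathcal D_2$ be the family of distributions with $\mathbb P[A_j]=p_j$ and $\mathbb P[A_i\cap A_j]=p_{ij}$. The ambiguous covering set is

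$$X^A=\Big\{(w,x)\in\mathbb R_+\times\{0,1\}^n:\ w\le\min_{\mu\in\mathcal D_2}\mathbb P_\mu\Big[\bigcup_{j:\,x_j=1}A_j\Big]\Big\}.$$

Ahmed and Papageorgiou [1] model it by $X_2=\{(w,x)\in\mathbb R_+\times\{0,1\}^n: w\le K(x)\}$, where

$$K(x)=\sum_{j\in N}x_j\,\Phi_j\Big(\sum_{i\ne j}p_{ij}x_i\Big),\qquad \Phi_j(t)=\max_{\ell=1,2,\dots}\frac{2\ell p_j-t}{\ell(\ell+1)}, \tag{2}$$

is the lower bound of Kuai et al. [16]. Their main polyhedral result [1, Corollary 1] describes the convex hull of each set

$$Y_j=\Big\{(w_j',x)\in\mathbb R\times\{0,1\}^n:\ 0\le w'_j\le x_j\Phi_j\Big(\sum_{i\ne j}p_{ij}x_i\Big)\Big\}$$

by lifted extended polymatroid (LEP) cuts. They name $\operatorname{conv}(X_2)$ as the real target, and they report that the cuts barely reduce the root gap. Later work on (1) includes Wasserstein ambiguity [20] and Benders decomposition over scenarios [17]. We know of no relaxation of the pairwise model with a guarantee independent of $n$.

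Lower bounds on a union from pairwise data have a long history. Closed-form bounds are due to Dawson and Sankoff [8], de Caen [9], Gallot [12] and Kounias [15], and Hoppe [13] improves bounds by optimizing over subsets of the events. Stronger bounds come from linear programming [4, 5, 21]; see [22] for a survey. Kaski et al. [14] show that the best bound is NP-hard to compute from probabilities of single events and specified pairs. One-sided pairwise constraints appear in [5], where they characterize a classical upper bound. Constant-factor converses to the second-moment bound are known for particular processes, such as Markov chains [3].

When the distribution is given by a list of scenarios, coverage is submodular, and the best approximation ratio under a matroid constraint is $1-1/e$ [6, 10]. That theory does not apply to $K$, which is not even monotone. We instead combine matroid rounding [7] with second-moment estimates. One of our relaxations uses perspective terms [11], and its rounding analysis is the variance computation of Maurey's sampling argument [18]. Our reductions use Feige's partition systems [10], which also underlie the hardness results for concave coverage in [2].

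We work with two coverage functions. The first is the *monotone closure*

$$\bar K(x)=\max\{K(z):\ z\in\{0,1\}^n,\ z\le x\}.$$

It is a valid lower bound on coverage and is never more conservative than $K$. With one row, nonnegative costs and a down-closed $S$, the two functions give the same optimal value in (1).

The second is the *correlation-bounded* worst case $W(x)$. It is the least probability of $\bigcup_{j:\,x_j=1}A_j$ over all distributions of the *selected* variables with $\mathbb P[A_j]=p_j$ and $\mathbb P[A_i\cap A_j]\le p_{ij}$.

Given a coverage function $f_r\ge0$ for each row, write

$$X(f)=\{(w,x)\in\mathbb R^m_+\times S:\ w_r\le f_r(x)\ \ \forall\, r\in M\}.$$

**Definition 1** *A convex set $Q\supseteq X(f)$ is an $\alpha$-relaxation of $X(f)$ if $(w/\alpha,x)\in\operatorname{conv}(X(f))$ for every $(w,x)\in Q$.*

The paper makes four contributions.

1. For any $m$ and any matroid side constraint, we give a 2-relaxation of $X(\bar K)$ with one convex quadratic constraint and $n$ extra variables per row (Theorem 1). The LEP relaxation can lose a factor of $n/2$ on a single row.

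2. Proposition 5 of the report [1] asserts that $X_2=X^A$, but only $X_2\subseteq X^A$ holds. We prove an approximate converse for the correlation-bounded model: $\bar K\le W\le\frac94\bar K$. We also show that a convex quadratic program determines $W$ within the sharp factor $25/16$ (Theorem 2).

3. Under the same side constraints, we give a second-order cone 2-relaxation of $X(W)$ (Theorem 3).

4. Unless P = NP, the factor 2 is optimal for partition matroids, a factor of 1.91 is unattainable without side constraints, and $X_2$ itself has no tractable constant-factor relaxation (Theorem 4).

All factors refer to the coverage probability, not the failure probability. Both models are safe for $X^A$, but we claim no approximation ratio for $X^A$ itself. The results are theoretical, and no experiments are reported.

Section 2 examines the existing formulation. Sections 3 and 4 treat $\bar K$ and $W$, and Section 5 contains the lower bounds. Three constructions are deferred to the appendices.

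**Assumptions and Notation.** We assume $n\ge2$, $p_j>0$ and $\mathcal D_2\neq\emptyset$ for every row. The matrix $P=(p_{ij})$, with $p_{jj}=p_j$, equals $\mathbb E[\tilde a\tilde a^T]$, so it is nonnegative and positive semidefinite. The set $S$ consists of the incidence vectors of the independent sets of a matroid; $S=\{0,1\}^n$ is allowed. We write $a(T)=\sum_{j\in T}a_j$ and $t_+=\max\{t,0\}$. Results of [1] are numbered as in the 2011 report.

## 2 The Correlation-Certain Model and Its Linearization

The maximum in (2) is attained at $\ell=\max\{1,\lceil t/p_j\rceil\}$. For the arguments that occur in $K$ this is at most $n-1$, so (2) agrees with the definition in [1]. Each $\Phi_j$ is positive, convex and nonincreasing, and $\Phi_j(0)=p_j$.

Kuai et al. [16] prove that $K(x)$ is at most the probability of the selected union under every $\mu\in\mathcal D_2$. We also use Dembo's estimate (see [22, Lemma 2.5]),

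$$\Phi_j(t)\le\frac98\cdot\frac{p_j^2}{p_j+t}. \tag{3}$$

To verify it, put $h=1+t/p_j$ and note that $h(2\ell+1-h)\le\ell(\ell+1)+\frac14\le\frac98\ell(\ell+1)$.

The LEP relaxation consists of the points $(w,x)$ for which some $w'$ satisfies $0\le w\le\sum_jw'_j$ and $(w'_j,x)\in\operatorname{conv}(Y_j)$ for all $j$. On a large part of the cube it ignores the correlations altogether.

**Proposition 1** *The LEP relaxation contains $(p^Tx,x)$ for every $x\in[0,\frac12]^n$. For $m=1$ and $S=\{0,1\}^n$, there are instances on which it overestimates the largest value of $\bar K$ by a factor of at least $n/2$.*

**Proof:** Fix $j$ and let $e^j$ be the $j$th unit vector. Put $x'_j=0$ and $x'_i=x_i/(1-x_j)\in[0,1]$ for $i\ne j$. Then
$$(p_jx_j,x)=x_j\,(p_j,e^j)+(1-x_j)\,(0,x')\in\operatorname{conv}(Y_j).$$
Now let all $A_j$ be the same event, of probability $1/n$. The relaxation allows $w=\frac12$ at $x=(\frac12,\dots,\frac12)$, whereas $\bar K\le1/n$ everywhere. □

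Thus no cuts that are valid for the individual sets $Y_j$ can give a bounded gap.

The bound $K$ is known not to be optimal [21]. The next example shows how far $X_2$ can be from $X^A$.

**Example.** Take $n\ge5$ equally likely points $\omega_1,\dots,\omega_n$. Let $A_n=\{\omega_n\}$ and $A_j=\{\omega_j,\omega_n\}$ for $j<n$, so that $p_{ij}=1/n$ for $i\ne j$. Under any $\mu\in\mathcal D_2$, every pairwise intersection equals $A_n$ almost surely. The union of all the events therefore has probability 1. On the other hand, if $k\ge1$ columns are selected, (3) bounds each term of $K$ by $\frac98(2/n)^2/(k/n)$. Hence $\bar K\le9/(2n)<1$.

Call a random vector $\hat x\in\{0,1\}^n$ a *rounding* of $x\in[0,1]^n$ if

$$\mathbb E[\hat x]=x\qquad\text{and}\qquad\mathbb E[\hat x_i\hat x_j]\le x_ix_j\quad\forall\, i\ne j. \tag{4}$$

A binary vector is a rounding of itself.

**Proposition 2** [7, Theorem 1.1] *Every $x\in\operatorname{conv}(S)$ has a rounding that takes values in $S$. It can be sampled in polynomial time given an independence oracle.*

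This rounding does not depend on the coverage data, so it serves all rows at once. In particular, for $w\ge0$,

$$\mathbb E[f_r(\hat x)]\ge w_r/\alpha\ \ \forall\, r\in M\quad\Longrightarrow\quad(w/\alpha,x)\in\operatorname{conv}(X(f)). \tag{5}$$

Indeed, choose $\theta_r\in[0,1]$ with $\theta_r\mathbb E[f_r(\hat x)]=w_r/\alpha$, and average the points $((\theta_rf_r(\hat x))_{r\in M},\hat x)$ of $X(f)$.

## 3 A Compact Convexification of the Correlation-Certain Model

We now convexify all terms of $K$ together. For $x\in[0,1]^n$, define

$$H(x)=\max\Big\{\tfrac43\,p^Ty-\tfrac13\,y^TPy:\ 0\le y\le x\Big\}. \tag{6}$$

The function $H$ is concave because $P$ is positive semidefinite. The constraint $w\le H(x)$ amounts to the bounds $0\le y\le x$ and one convex quadratic inequality.

**Theorem 1** *For any number of rows and any matroid side constraint $S$, the set*
$$Q_K=\{(w,x)\in\mathbb R_+^m\times\operatorname{conv}(S):\ w_r\le H_r(x)\ \ \forall\, r\in M\}$$
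*is a 2-relaxation of $X(\bar K)$.*

**Proof:** We first show that $\bar K(x)\le H(x)$ for binary $x$. Let $z\le x$ be binary with support $T$. For $j\in T$, put
$$h_j=(Pz)_j/p_j\ge1,\qquad y_j=\min\{1,2/h_j\},$$
and put $y_j=0$ otherwise. Since $y_iy_j\le(y_i^2+y_j^2)/2$ and $P$ is symmetric and nonnegative,
$$y^TPy\le\sum_{j\in T}p_jh_jy_j^2 .$$
It follows that
$$H(x)\ge\sum_{j\in T}p_j\,\eta(h_j),\qquad \eta(h)=\begin{cases}(4-h)/3&1\le h\le2,\\ 4/(3h)&h\ge2.\end{cases}$$

The $j$th term of $K(z)$ is $\Phi_j((h_j-1)p_j)$, so it suffices to prove $\Phi_j((h-1)p_j)\le p_j\eta(h)$ for $h\ge1$. For $h\ge2$ this follows from (3), as $\frac98<\frac43$. At $h=1$ both sides equal $p_j$. On $[1,2]$ the left side is convex and the right side is affine, so the inequality holds there too. Hence $X(\bar K)\subseteq Q_K$.

For the other direction we use the following claim.

**Claim 1** *If $\hat x$ is a rounding of $x$, $0\le y\le x$, and $\ell$ is a positive integer, then*
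$$\mathbb E[\bar K(\hat x)]\ge\frac{2\ell\,p^Ty-y^TPy}{\ell(\ell+1)}.$$

Obtain $z\le\hat x$ by keeping each selected column $j$ independently with probability $y_j/x_j$. By (4), $\mathbb E[z]=y$ and $\mathbb E[z_iz_j]\le y_iy_j$ for $i\ne j$. Using the same $\ell$ in every term of (2) gives
$$\bar K(\hat x)\ge K(z)\ge\frac{2\ell\,p^Tz-\sum_{i\ne j}p_{ij}z_iz_j}{\ell(\ell+1)},$$
where the sum is over ordered pairs. Taking expectations proves the claim.

Now let $(w,x)\in Q_K$, and take the rounding of Proposition 2. For each row, apply Claim 1 with $\ell=2$ and a maximizer $y$ of (6). This gives
$$\mathbb E[\bar K_r(\hat x)]\ge H_r(x)/2\ge w_r/2,$$
and (5) completes the proof. □

The relaxation also has a linear description in the original variables.

**Corollary 1** *For $x\in[0,1]^n$, the constraint $w\le H(x)$ is equivalent to*
$$w\le\tfrac13\,u^TPu+\tfrac23\sum_{j\in N}\big(2p_j-(Pu)_j\big)_+\,x_j\qquad\forall\, u\in[0,1]^n. \tag{7}$$
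*At a given $x$, any maximizer of (6) yields a most violated inequality.*

**Proof:** Substitute $y^TPy\ge2u^TPy-u^TPu$ in (6) and maximize the resulting affine function over $0\le y\le x$. This shows that $H(x)$ is at most the right side of (7). If $u$ maximizes (6), it also maximizes the linearization at $u$, so equality holds. □

**Remark.** Since $K\le\bar K$, the inequalities (7) are valid for $X_2$ and can be added to either formulation in [1]. On the instance of Proposition 1 they reduce the bound on $w$ from at least $\frac12$ to at most $4/(3n)$. The true optimum is $1/n$.

## 4 A Correlation-Bounded Model

We turn to $W$. It is the best lower bound on coverage that uses only the data of the selected columns and is nonincreasing in each $p_{ij}$. To see this, apply any such bound to a minimizing distribution in the definition of $W$. In particular $\bar K\le W$. Moreover, $w\le W(x)$ implies $(w,x)\in X^A$.

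For binary $x$, we compare $W$ with the bound of Gallot [12] and Kounias [15], restricted to nonnegative weights:

$$C(x)=\max\{2p^Tv-v^TPv:\ v\ge0,\ v_j=0\text{ if }x_j=0\}. \tag{8}$$

If $v\ge0$ and $v_j>1$, the objective is strictly decreasing in $v_j$. The constraints in (8) may therefore be replaced by $0\le v\le x$, which makes $w\le C(x)$ a convex quadratic mixed-binary constraint.

Both theorems of this section rest on a dual description of $W$. Fix a binary $x$ with support $J$, and fix any $\mu\in\mathcal D_2$. Let $I=\{j\in J:\tilde a_j=1\}$ be the random set of selected columns that cover the row under $\mu$. For weights $b_{ij}$ on unordered pairs, put $b(T)=\sum_{\{i,j\}\subseteq T}b_{ij}$.

**Proposition 3** *The value $W(x)$ equals*
$$\min\Big\{\sum_{\emptyset\ne T\subseteq J}\lambda_T:\ \sum_{T\ni j}\lambda_T\ge p_j,\ \ \sum_{T\supseteq\{i,j\}}\lambda_T\le p_{ij}\ \ (i,j\in J,\ i\neq j),\ \ \lambda\ge0\Big\}, \tag{9}$$
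*where the first constraint is imposed for every $j\in J$. It also equals the maximum of $\mathbb E[a(I)-b(I)]$ over all $a,b\ge0$ satisfying*
$$a(T)-b(T)\le1\qquad\forall\, T\subseteq J. \tag{10}$$

**Proof:** Every distribution allowed in the definition of $W(x)$ gives a feasible solution of (9), whose value is the probability of the union. In particular, the optimal value of (9) is at most 1.

Conversely, take an optimal $\lambda$. If the constraint for $j$ has a surplus, remove it by moving mass from sets $T\ni j$ to $T\setminus\{j\}$. This preserves the other marginals and increases neither the objective nor any pairwise sum. Assigning the remaining probability to $\emptyset$ then gives an allowed distribution.

The dual of (9) maximizes $\sum_jp_ja_j-\sum_{i<j}p_{ij}b_{ij}$ subject to $a,b\ge0$ and (10). This objective equals $\mathbb E[a(I)-b(I)]$. □

Taking singletons in (10) shows that $a_j\le1$. We extend $a$ by zero outside $J$, so that $0\le a\le x$.

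### 4.1 Comparison of Bounds: How conservative are they?

**Theorem 2** *For every $x\in\{0,1\}^n$,*
$$C(x)\le W(x)\le\tfrac{25}{16}\,C(x)\qquad\text{and}\qquad\bar K(x)\le W(x)\le\tfrac94\,\bar K(x).$$
*The constant $\frac{25}{16}$ cannot be decreased.*

**Proof:** We have already seen that $\bar K\le W$. Let $v$ be feasible in (8) and put $Z=\sum_jv_j\tilde a_j$. Then $2Z-Z^2$ is at most the indicator of the selected union. Under any distribution allowed for $W(x)$, we have $\mathbb E[Z]=p^Tv$ and $\mathbb E[Z^2]\le v^TPv$. Hence $C\le W$.

For the upper bounds, let $(a,b)$ be optimal in Proposition 3. We show that every $T\subseteq J$ satisfies
$$a(T)-b(T)\le\frac{5s-s^2}{4},\qquad\text{where } s=a(T). \tag{11}$$

- If $s\le1$, the left side is at most $s$, and $s\le(5s-s^2)/4$.
- If $1\le s\le4$, the left side is at most 1 by (10), and $1\le(5s-s^2)/4$.
- If $s>4$, keep each element of $T$ independently with probability $2/s$ and average (10) over the resulting subsets. This gives $2-4b(T)/s^2\le1$. Thus $b(T)\ge s^2/4$, which implies (11).

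Apply (11) to $T=I$ and take expectations. Since $\mathbb E[a(I)^2]=a^TPa$,
$$W(x)\le\tfrac14\big(5p^Ta-a^TPa\big). \tag{12}$$
With $v=\frac25a$, the right side of (12) equals $\frac{25}{16}(2p^Tv-v^TPv)$. This is at most $\frac{25}{16}C(x)$.

Next apply Claim 1 with $\hat x=x$ and $y=a$. Combining the cases $\ell=2$ and $\ell=3$ with weights $\frac13$ and $\frac23$ yields
$$\bar K(x)\ge\frac13\cdot\frac{4p^Ta-a^TPa}{6}+\frac23\cdot\frac{6p^Ta-a^TPa}{12}=\frac{5p^Ta-a^TPa}{9}\ge\frac49W(x).$$

Sharpness of $\frac{25}{16}$ is proved in Appendix A. □

Consequently, no bound that uses only the selected columns and is nonincreasing in the pairwise probabilities can exceed (8) by more than a factor of $25/16$.

### 4.2 A Compact Convexification

For $x\in[0,1]^n$, define

$$R(x)=\max\Big\{2p^Tv-v^TPv-\sum_{j:\,x_j>0}\frac{p_jv_j^2}{x_j}:\ v\ge0,\ v_j=0\text{ if }x_j=0\Big\}. \tag{13}$$

Introduce variables $q_j\ge0$ with $v_j^2\le q_jx_j$, and replace the sum by $p^Tq$. This shows that $R$ is concave and that $w\le2R(x)$ is second-order cone representable with $2n$ extra variables.

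**Theorem 3** *For any number of rows and any matroid side constraint $S$, the set*
$$Q_W=\{(w,x)\in\mathbb R_+^m\times\operatorname{conv}(S):\ w_r\le2R_r(x)\ \ \forall\, r\in M\}$$
*is a 2-relaxation of $X(W)$. More generally, it is a 2-relaxation of $X(f)$ whenever $C_r\le f_r\le W_r$ for all $r$.*

**Proof:** We first show that $W(x)\le2R(x)$ for binary $x$. Let $(a,b)$ be optimal in Proposition 3. The map $v\mapsto3v-2v^2$ takes $[0,\frac12]$ onto $[0,1]$, so we may choose $v_j\in[0,\frac12]$ with
$$a_j=3v_j-2v_j^2 .$$
For $T\subseteq J$, write $s=v(T)$ and $\sigma=\sum_{j\in T}v_j^2$. Then $a(T)=3s-2\sigma$ and $2\sigma\le s$.

**Claim 2** *If $v(T)\ge\frac12$, then $b(T)\ge4\sum_{\{i,j\}\subseteq T}v_iv_j=2s^2-2\sigma$.*

We use induction on $|T|$. If $\frac12\le s\le1$, then $(2s-1)(1-s)\ge0$, and (10) gives
$$b(T)\ge3s-2\sigma-1\ge2s^2-2\sigma .$$
If $s>1$, then $|T|\ge3$ and $v(T\setminus\{j\})>\frac12$ for every $j\in T$. Add the inequalities of the claim for all the sets $T\setminus\{j\}$. Each pair occurs exactly $|T|-2$ times on both sides, and dividing by $|T|-2$ proves the claim for $T$.

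It follows that every $T\subseteq J$ satisfies
$$a(T)-b(T)\le4s-2s^2-2\sigma. \tag{14}$$
Indeed, if $s\ge\frac12$, Claim 2 bounds the left side by $3s-2s^2$, and $2\sigma\le s$. If $s<\frac12$, the left side is at most $3s-2\sigma$, and $2s^2\le s$. Taking $T=I$ in (14) and averaging gives
$$W(x)\le4p^Tv-2v^TPv-2\sum_{j\in J}p_jv_j^2\le2R(x).$$
Hence $X(f)\subseteq Q_W$.

Now let $(w,x)\in Q_W$, and let $\hat x$ be the rounding of Proposition 2. For a given row, let $v$ maximize (13). Put $\hat v_j=v_j\hat x_j/x_j$ if $x_j>0$, and $\hat v_j=0$ otherwise. Then $\hat v$ is feasible in (8) at $\hat x$. By (4),
$$\mathbb E[C(\hat x)]\ge\mathbb E\big[2p^T\hat v-\hat v^TP\hat v\big]\ge2p^Tv-\sum_{i\ne j}p_{ij}v_iv_j-\sum_{j:\,x_j>0}\frac{p_jv_j^2}{x_j}\ge R(x).$$
Thus $\mathbb E[f_r(\hat x)]\ge w_r/2$ for every row, and (5) applies. □

**Corollary 2** *Let $S$ be given by a matroid independence oracle, let $\beta\in\mathbb R^m_+$, and let $f$ be $\bar K$, $C$ or $W$. For every $\varepsilon>0$, a randomized polynomial-time algorithm finds $\hat x\in S$ with*
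$$\mathbb E\Big[\sum_{r\in M}\beta_rf_r(\hat x)\Big]\ge\frac12\max_{x\in S}\sum_{r\in M}\beta_rf_r(x)-\varepsilon .$$

**Proof:** Use the ellipsoid method to maximize $\beta^Tw$ to within $\varepsilon$ over $Q_K$ (for $\bar K$) or over $Q_W$ (for $C$ and $W$). Round the solution by Proposition 2. The proofs of Theorems 1 and 3 give the bound. □

The algorithm never evaluates $\bar K$ or $W$. For $m=1$, returning the vector $z$ of Claim 1 gives the same guarantee for $K$ itself.

## 5 Complexity Results

Throughout this section $m=1$. Call a family of relaxations *tractable* if a linear function can be maximized over it in polynomial time, up to any fixed additive error. The families $Q_K$ and $Q_W$ are tractable.

Our reductions start from *label cover*. An instance consists of a bipartite graph $(U,V,E)$ that is regular on each side, together with maps $\pi_e:\Sigma\to\Gamma$ for $e\in E$. A labeling assigns an element of $\Sigma$ to each vertex of $U$ and an element of $\Gamma$ to each vertex of $V$. It satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

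We use the following consequence of the PCP theorem and parallel repetition [10, 19]. For every $\delta>0$ there are finite alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most a fraction $\delta$ of them.

**Proposition 4** *Fix an integer $k\ge2$ and let $\delta=1/(25k^5)$. From a label cover instance one can construct, in polynomial time, data $(p,P)$ with $\mathcal D_2\ne\emptyset$, a partition matroid $S$ and a linear function $\Lambda$ with the following properties.*

1. *For a yes-instance, some $x\in S$ has $K(x)=C(x)=\Lambda(x)=1$.*
2. *For a no-instance, $W(x)\le\frac12+\frac2k$ for all $x\in S$, and $W(x)\le0.21\Lambda(x)+0.313+\frac2k$ for all $x\in\{0,1\}^n$.*

**Proof:** See Appendix B. □

**Proposition 5** *Fix an integer $\alpha\ge1$ and let $\delta=(16\alpha)^{-3}$. From a label cover instance one can construct, in polynomial time, data $(p,P)$ with $\mathcal D_2\ne\emptyset$ and an affine function $\Lambda$ with the following properties.*

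1. *For a yes-instance, some $x\in\{0,1\}^n$ has $K(x)-\Lambda(x)/8\ge\frac12$.*
2. *For a no-instance, every $x\in\{0,1\}^n$ has $\alpha K(x)-\Lambda(x)/8\le\frac14$.*

**Proof:** See Appendix C. □

**Theorem 4** *Suppose that $\mathrm P\ne\mathrm{NP}$, and let $f$ be $\bar K$, $C$ or $W$.*

*(a) For partition matroids $S$, the sets $X(f)$ have no tractable $\alpha$-relaxation with constant $\alpha<2$.*

*(b) For $S=\{0,1\}^n$, they have no tractable $1.91$-relaxation.*

*(c) The sets $X_2$ have no tractable $\alpha$-relaxation for any constant $\alpha$.*

**Proof:** In each case we exhibit an affine objective whose maximum over the relaxation separates yes-instances from no-instances by a constant.

For (a), use Proposition 4 and maximize $w$. The maximum is at least 1 for a yes-instance. Since $f\le W$, it is at most $\alpha(\frac12+\frac2k)$ for a no-instance. The latter is below 1 for large $k$.

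For (b), put $\alpha=1.91$ and maximize $w-0.21\alpha\Lambda(x)$. The maximum is at least $1-0.21\alpha$ for a yes-instance and at most $\alpha(0.313+\frac2k)$ for a no-instance. These values are separated for large $k$, because $1.91\cdot0.523<1$.

For (c), we may round $\alpha$ up to an integer. Use Proposition 5 and maximize $w-\Lambda(x)/8$. The maximum is at least $\frac12$ in one case and at most $\frac14$ in the other. □

Part (a) shows that the factor in Theorems 1 and 3 is optimal in their stated generality. Part (c) shows that Theorem 1 would fail without the monotone closure. In the absence of side constraints, the best factor lies between 1.91 and 2, and we have not determined it.

## References

[1] S. Ahmed and D. J. Papageorgiou. Probabilistic set covering with correlations. Technical report, Georgia Institute of Technology, July 2011. Journal version: *Operations Research*, 61:438–452, 2013.

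[2] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.

[3] I. Benjamini, R. Pemantle, and Y. Peres. Martin capacity for Markov chains. *Annals of Probability*, 23:1332–1346, 1995.

[4] E. Boros and J. Lee. Boole's probability bounding problem, linear programming aggregations, and nonnegative quadratic pseudo-Boolean functions. *Mathematics of Operations Research*, 51:134–148, 2026.

[5] E. Boros, A. Scozzari, F. Tardella, and P. Veneziani. Polynomially computable bounds for the probability of the union of events. *Mathematics of Operations Research*, 39:1311–1329, 2014.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40:1740–1766, 2011.

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

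[8] D. A. Dawson and D. Sankoff. An inequality for probabilities. *Proceedings of the American Mathematical Society*, 18:504–507, 1967.

[9] D. de Caen. A lower bound on the probability of a union. *Discrete Mathematics*, 169:217–220, 1997.

[10] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[11] A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming*, 106:225–236, 2006.

[12] S. Gallot. A bound for the maximum of a number of random variables. *Journal of Applied Probability*, 3:556–558, 1966.

[13] F. M. Hoppe. Improving probability bounds by optimization over subsets. *Discrete Mathematics*, 306:526–530, 2006.

[14] P. Kaski, H. Mannila, and C. K. Mohapatra. Optimal union probability interval is NP-hard. arXiv:2605.03556, 2026.

[15] E. G. Kounias. Bounds for the probability of a union, with applications. *Annals of Mathematical Statistics*, 39:2154–2158, 1968.

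[16] H. Kuai, F. Alajaji, and G. Takahara. A lower bound on the probability of a finite union of events. *Discrete Mathematics*, 215:147–158, 2000.

[17] J. Liang, C.-Y. Yu, W. Lv, W.-K. Chen, and Y.-H. Dai. Benders decomposition for the large-scale probabilistic set covering problem. arXiv:2501.14180, 2025.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[19] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[20] H. Shen and R. Jiang. Chance-constrained set covering with Wasserstein ambiguity. arXiv:2010.05671, 2020.

[21] J. Yang, F. Alajaji, and G. Takahara. Lower bounds on the probability of a finite union of events. *SIAM Journal on Discrete Mathematics*, 30:1437–1452, 2016.

[22] J. Yang, F. Alajaji, and G. Takahara. A short survey on bounding the union probability using partial information. arXiv:1710.07576, 2017.

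## Appendix A

We prove that the constant $25/16$ in Theorem 2 is sharp.

Let $h\ge2k$. Identify the columns with the cells of a grid that has $h$ short lines of $k$ cells and $k$ long lines of $h$ cells. Put $\rho=3k^2/(2h^2)$. Draw a uniformly random long line with probability $\rho$, and a uniformly random short line otherwise. Let $A_j$ be the event that cell $j$ lies on the line drawn, and select all columns.

By symmetry and concavity, (8) has a constant maximizer. Hence $C=(\mathbb E|I|)^2/\mathbb E[|I|^2]$. As $h\to\infty$ with $k$ fixed, $\mathbb E|I|\to k$ and $\mathbb E[|I|^2]\to\frac52k^2$. Thus $C\to\frac25$.

To bound $W$ from below, take $a_j=1/k$ for all $j$, and
$$b_{ij}=\begin{cases}0& i,j\text{ on a common short line},\\ 1/(k(2k-1))& i,j\text{ on a common long line},\\ h&\text{otherwise}.\end{cases}$$

We check (10). A set that lies on no line contains a pair of the third kind, and $a(T)\le h$ always holds. A subset of a short line has $a(T)\le1$. For $s$ cells on a long line,
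$$1-a(T)+b(T)=\frac{(s-2k)(s-2k+1)}{2k(2k-1)}\ge0,$$
because $s$ is an integer. Proposition 3 now gives
$$W\ge1-\rho+\rho\Big(\frac hk-\frac{h(h-1)}{2k(2k-1)}\Big)\ \longrightarrow\ 1-\frac{3k}{4(2k-1)}\qquad(h\to\infty).$$
This limit tends to $\frac58$ as $k\to\infty$, and $\frac58\big/\frac25=\frac{25}{16}$. □

## Appendix B

We prove Proposition 4.

**Construction.** The columns are the triples $(i,u,\sigma)$ with $i\in\{1,\dots,k\}$, $u\in U$ and $\sigma\in\Sigma$. We call $i$ the *position* of the column. The matroid $S$ allows at most one column for each pair $(i,u)$. Let $\Lambda(x)$ be the number of selected columns divided by $k|U|$.

A *block* $B$ consists of a uniformly random $v\in V$ and $k$ independent, uniformly random edges $e_i=(u_i,v)$ at $v$. Independently of $B$, draw a uniformly random map $\zeta:\Gamma\to\{1,\dots,k\}$. The event of column $(i,u,\sigma)$ is
$$\{u_i=u\ \text{ and }\ \zeta(\pi_{e_i}(\sigma))=i\}.$$
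Since $k$ and $\Gamma$ are fixed, the sample space has polynomial size. By regularity, each $e_i$ is uniform in $E$ and each $u_i$ is uniform in $U$.

**Yes-instances.** For every $(i,u)$, select the column given by the label of $u$ in a satisfying labeling. If $\gamma$ is the label of $v$, exactly one selected event occurs, namely the one in position $\zeta(\gamma)$. The selected events thus partition the sample space, and $K=C=\Lambda=1$.

**No-instances.** Fix any binary $x$, and let $L_{i,u}$ be the set of labels $\sigma$ for which $(i,u,\sigma)$ is selected. Put
$$J_B=\{(i,u_i,\sigma):\ 1\le i\le k,\ \sigma\in L_{i,u_i}\},\qquad d=|J_B|.$$
Then $\mathbb E[d/k]=\Lambda(x)$. Given $B$, each column of $J_B$ has probability $1/k$, and no other selected event can occur.

Call $B$ *bad* if two columns of $J_B$ in different positions have the same image $\pi_{e_i}(\sigma)$, and *good* otherwise. We first show that
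$$\mathbb P[B\text{ is bad and }d\le5k]\le1/k. \tag{15}$$

Consider any two labelings $\phi,\phi'$ of $U$ and positions $i\ne i'$. The probability that $\pi_{e_i}(\phi(u_i))=\pi_{e_{i'}}(\phi'(u_{i'}))$ is at most $\delta$. Indeed, label $U$ by $\phi$, and label each $v$ with the image of $\phi'$ along a random edge at $v$. This labeling satisfies exactly that fraction of the edges in expectation.

Now choose a label independently and uniformly from each nonempty $L_{i,u}$, and an arbitrary label if the list is empty. This gives one labeling of $U$ per position. In a bad block with $d\le5k$, the chosen labels of some two positions have the same image with probability at least $(5k)^{-2}$. A union bound over pairs of positions bounds the left side of (15) by $(5k)^2k^2\delta=1/k$.

Next, for each block we construct a feasible solution $\lambda^B$ of (9) for the conditional probabilities given $B$. The average of these solutions is feasible for the unconditional data, so $W(x)$ is at most their expected total mass.

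If $B$ is bad or $d>5k$, use the conditional distribution itself, whose mass is at most 1. If $d=0$, use $\lambda^B=0$.

In every remaining block, any two columns of $J_B$ have conditional joint probability at least $1/k^2$. The probability is $1/k^2$ when their images differ. It is $1/k$ when their images agree, since the columns then have the same position. Put
$$\tau=\frac{d-1}{k},\qquad \ell=\lfloor\tau\rfloor+1,\qquad\theta=\tau-\lfloor\tau\rfloor .$$
Following the two-size construction behind the bound in [8], spread mass $\frac dk\cdot\frac{1-\theta}{\ell}$ uniformly over the $\ell$-subsets of $J_B$, and mass $\frac dk\cdot\frac{\theta}{\ell+1}$ uniformly over the $(\ell+1)$-subsets. Subsets of the required sizes exist because $\lceil\tau\rceil\le d-1$.

Each column receives mass $1/k$. If $d\ge2$, each pair receives
$$\frac dk\cdot\frac{(1-\theta)(\ell-1)+\theta\ell}{d(d-1)}=\frac{\tau}{k(d-1)}=\frac1{k^2}.$$
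The solution is therefore feasible. Its total mass is
$$\frac dk\cdot\frac{2\ell-\tau}{\ell(\ell+1)}\le\frac{\tau(2\ell-\tau)}{\ell(\ell+1)}+\frac1k. \tag{16}$$

If $x\in S$, then $d\le k$, so $\tau<1$ and $\ell=1$. The right side of (16) is then at most $\frac12+\frac1k$. Together with (15), this gives $W(x)\le\frac12+\frac2k$.

For general $x$, we use
$$\max_{\tau\ge0}\Big\{\frac{\tau(2\ell-\tau)}{\ell(\ell+1)}-0.21\tau\Big\}=\frac{\ell}{\ell+1}\big(1-0.105(\ell+1)\big)_+^2\le0.313 .$$
For $\ell=1,2,3$ the values are below $0.3121$, $0.3129$ and $0.2524$. For $\ell\ge4$ they are at most $0.475^2$. A good block with $d\le5k$ thus has mass at most $0.21d/k+0.313+1/k$. A block with $d>5k$ has mass at most $1\le0.21d/k$. Taking expectations and using (15) gives
$$W(x)\le0.21\Lambda(x)+0.313+\tfrac2k.\qquad\square$$

## Appendix C

We prove Proposition 5. The construction exploits the fact that adding a column can decrease $K$.

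**Construction.** Put
$$\eta=\frac1{16\alpha},\qquad \kappa=\Big\lceil\frac{3|\Sigma|^2}{\eta^2}\Big\rceil,\qquad \xi=\frac{\eta}{|E||\Sigma|},$$
so that $\delta=\eta^3$. The sample space has a point $\omega_e$ of probability $(1-\eta)/|E|$ for each $e\in E$, and a point $\omega_{e,\sigma}$ of probability $\xi$ for each $(e,\sigma)\in E\times\Sigma$. There are two kinds of columns.

- Each pair $(e,\sigma)$ has an *edge column* with event $\{\omega_e,\omega_{e,\sigma}\}$. Its probability is at most $1/|E|$.
- Each vertex and label have a group of $\kappa$ identical *blocking columns*. For $(u,\sigma)\in U\times\Sigma$, the event is $\{\omega_{e,\sigma}:e\ni u\}$. For $(v,\gamma)\in V\times\Gamma$, it is $\{\omega_{e,\sigma}:e\ni v,\ \pi_e(\sigma)=\gamma\}$. Groups with an empty event are omitted.

For $e=(u,v)$, the point $\omega_{e,\sigma}$ belongs to the events of exactly two groups, namely $(u,\sigma)$ and $(v,\pi_e(\sigma))$.

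For each vertex $y$, let $d_y$ be the number of *unselected* blocking columns at $y$, divided by $\kappa$. Let $\Lambda(x)$ be the average of $d_u+d_v$ over all edges $(u,v)$. This is an affine function of $x$.

**Yes-instances.** Take a satisfying labeling. Select every blocking column except those in the groups of the assigned labels. For each edge $e=(u,v)$, also select the edge column given by the label of $u$. The event of each selected edge column is disjoint from every other selected event. Hence $K(x)\ge1-\eta\ge\frac34$. Since $\Lambda(x)=2$, we obtain $K(x)-\Lambda(x)/8\ge\frac12$.

**No-instances.** Fix a binary $x$. Let $L_y$ be the set of labels at $y$ whose group has more than half of its columns unselected. Then $|L_y|\le2d_y$. Call $e=(u,v)$ *open* if $\pi_e(\sigma)\in L_v$ for some $\sigma\in L_u$.

By Markov's inequality, at most a fraction $\eta\Lambda(x)$ of the edges have $d_u+d_v>1/\eta$. Choose labels independently and uniformly from the nonempty lists. Every other open edge is then satisfied with probability at least
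$$\frac1{|L_u||L_v|}\ge\frac1{(d_u+d_v)^2}\ge\eta^2 .$$
The fraction of open edges is therefore at most $\eta\Lambda(x)+\delta/\eta^2=\eta\Lambda(x)+\eta$.

We bound the terms of $K(x)$ in three groups.

1. Suppose $k\ge1$ edge columns of an open edge are selected. For each of them, the denominator $p_j+t$ in (3) is at least $k(1-\eta)/|E|$. Together they contribute at most $9/(8(1-\eta)|E|)\le2/|E|$.

2. Suppose $(e,\sigma)$ is selected and $e$ is not open. At least $\kappa/2$ selected blocking columns contain $\omega_{e,\sigma}$. By (3), this column contributes at most $9/(4|E|^2\kappa\xi)$. All such columns together contribute at most $9|\Sigma|^2/(4\kappa\eta)\le\eta$.

3. Since each $\Phi_j$ is nonincreasing, the terms of the blocking columns can only increase when all edge columns are removed. Their sum is then a lower bound on the probability of their union, which is at most $\eta$.

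Adding the three bounds gives
$$K(x)\le2\eta\Lambda(x)+4\eta=\frac1\alpha\Big(\frac{\Lambda(x)}8+\frac14\Big),$$
as required. □
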